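\documentclass[twocolumn,amsthm]{autart}
\usepackage{amssymb,amsmath,mathptmx}

\newcommand{\err}{\mathit{err}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}
\runtitle{Decidability of Nonblocking Coordination Control}
\title{On the Decidability of Nonblocking Coordination Control with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Coordination control yields local supervisors for a modular discrete-event system under sufficient conditions, such as conditional relative observability combined with nonconflictingness. If these fail, it does not tell whether safe and nonblocking supervisors exist. In this paper, we determine when this question is decidable. We assume that the specification is a synchronous product of local regular languages and that every supervisor observes and controls only events of its own subsystem. An architecture fixes which subsystems share and observe each kind of event, but neither the number of events of each kind nor their controllability. We prove that the problem is decidable for an architecture if and only if its events can be arranged in a tree of coordinators. In that case, finite-state supervisors suffice and can be computed, even if their observations are incomparable. For fixed event sets with a tree of height $h\ge 1$, the problem is in $h$-EXPTIME, and for some such sets it is $h$-EXPTIME-complete.
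\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
  Supervisory control theory~\cite{RW89} asks for a controller that keeps a discrete-event system within a specification and always lets it complete a task. For a modular system, one prefers a separate supervisor for every subsystem. Coordination control~\cite{KvS08} obtains such supervisors with the help of a set of coordinator events that is common to the subsystems. Komenda, Masopust and van Schuppen developed this approach for prefix-closed specifications~\cite{automatica}, for general specifications~\cite{JDEDS}, and for several levels of coordinators~\cite{multilevel}. In~\cite{note}, they combined it with relative observability~\cite{cai}. Their procedure succeeds if the local results are nonconflicting and the coordinator part of their product is controllable and relatively observable, and they ask whether the last property can be enforced by changing the coordinator events. Later work relaxes the framework and studies further sufficient conditions~\cite{KM23,relaxed,miao}. A failure of such conditions leaves the basic question open: are there any local supervisors whose joint closed loop is safe and nonblocking?

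  For a single supervisor, this question is decidable~\cite{AVW,YL16}. For several supervisors with incomparable observations and a global plant or specification, it is undecidable in general~\cite{LSS,thistle,tripakis}; see also~\cite{yin26}. The decidable cases known to us order the observations linearly~\cite{FS05,PR79,PR90}, consider local objectives in synchronous architectures~\cite{MT01}, restrict the strategies~\cite{MT02}, or let the controllers exchange their whole past at every synchronization~\cite{GGMW,LMP}. None of them covers coordination control, where the observations are incomparable, nonblockingness is a global objective, and a supervisor learns nothing but its own observable events.

  In this paper, we settle the question for all architectures, provided that the specification is a product of local regular languages, as every conditionally decomposable regular specification is. An architecture says which subsystems share and observe each kind of event; the number of events of each kind and their controllability belong to the input. We show that the only obstacle to decidability is a {\em fork}: each of two supervisors observes an event hidden from the other, and the subsystems link these two events directly or by events hidden from both. Architectures without a fork are exactly those whose events can be arranged in a tree of coordinators (Theorem~\ref{thm:main}). For them, we give an algorithm that finds finite-state supervisors whenever any supervisors exist. It needs no assumption of normality, relative observability, or nonconflictingness, and no observer property. For fixed event sets, each level of the tree costs one exponential, and this is unavoidable in the worst case (Theorem~\ref{thm:complexity}). In particular, the architecture of~\cite{note} is decidable if and only if all coordinator events are observable, or all observable events of one of the two subsystems are coordinator events (Corollary~\ref{cor:two}).

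  Several ingredients have predecessors. Our nested sets of states extend the iterated subset construction for linearly ordered observations~\cite{PR79} to trees, in the spirit of the common information approach~\cite{NMT}. Random choices that are afterwards fixed are familiar from partially observed Markov decision processes~\cite{CDGH}. The name fork is borrowed from the related notion of~\cite{FS05}, and the two hardness proofs adapt the techniques of~\cite{PR79,PR90}.

\section{Preliminaries}\label{preliminaries}
  We use the standard notation of~\cite{CL08}. A {\em generator\/} $G=(X,\Sigma,f,x_0,X_m)$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. Regular languages are given by generators. We write $\varepsilon$ for the empty word and $\overline{L}$ for the prefix closure of $L$. The {\em projection\/} to an event set erases all other events from a word.

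  Let $\Sigma=\Sigma_1\cup\dots\cup\Sigma_n$, and let $P_i$ be the projection to $\Sigma_i$. The {\em synchronous product\/} of languages $L_i\subseteq\Sigma_i^*$ is $\|_i L_i=\{w\in\Sigma^*\mid P_i(w)\in L_i \text{ for all } i\}$. The languages are {\em nonconflicting\/} if $\overline{\|_i L_i}=\|_i\overline{L_i}$. An event is {\em private\/} if it belongs to only one $\Sigma_i$, and {\em shared\/} otherwise.

  A {\em subsystem\/} is a generator $G_i=(X_i,\Sigma_i,f_i,x_{i,0},X_{i,m})$ with sets $\Sigma_{i,o},\Sigma_{i,c}\subseteq\Sigma_i$ of observable and controllable events. We put $f_i(x,a)=x$ for $a\in\Sigma\setminus\Sigma_i$. Let $Q_i$ be the projection to $\Sigma_{i,o}$, and let $\Gamma_i=\{\gamma\subseteq\Sigma\mid\Sigma\setminus\Sigma_{i,c}\subseteq\gamma\}$ be the set of {\em control patterns}. A {\em supervisor\/} is a map $S_i:\Sigma_{i,o}^*\to\Gamma_i$. It is {\em finite-state\/} if a finite automaton with outputs computes it. The language $L(S_i/G_i)$ consists of the words of $L(G_i)$ all of whose nonempty prefixes $sa$ satisfy $a\in S_i(Q_i(s))$. For $G=\|_iG_i$ and $S=(S_1,\dots,S_n)$, the {\em closed loop\/} is given by $L(S/G)=\|_iL(S_i/G_i)$ and $L_m(S/G)=L(S/G)\cap L_m(G)$.

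  Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class $h$-EXPTIME consists of the problems decidable in time $\exp_h$ of a polynomial.

\section{Coordination Control Framework}\label{sec:framework}
  We study the following problem.

  \begin{prob}\label{problem}
    Consider subsystems $G_1,\dots,G_n$, a specification $K=\|_iK_i$, and a required behavior $A=\|_iA_i$, where $K_i,A_i\subseteq\Sigma_i^*$ are regular and $A_i$ is nonempty and prefix-closed. Decide whether there is a tuple $S$ of supervisors, called a {\em solution}, such that
    (i) $L_m(S/G)\subseteq K$,
    (ii) $\overline{L_m(S/G)}=L(S/G)$, and
    (iii) $A\subseteq L(S/G)$.
  \end{prob}

  Conditions (i) and (ii) imply that $L_m(S/G)\neq\emptyset$ and $L(S/G)\subseteq\overline{K}$. Condition (iii) is void if all $A_i$ equal $\{\varepsilon\}$, which is the case in all our hardness results.

  In~\cite{note}, there are two generators $G_1$ and $G_2$, a coordinator $G_k$ over $\Sigma_k\supseteq\Sigma_1\cap\Sigma_2$, and global sets $\Sigma_o$ and $\Sigma_c$ of observable and controllable events. Let $P_{i+k}$ be the projection to $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$. The specification is {\em conditionally decomposable}, that is, $K=P_{1+k}(K)\parallel P_{2+k}(K)$, and so is $\overline{K}$. In our terms, there are three subsystems $G_1\parallel G_k$, $G_2\parallel G_k$, and $G_k$, whose supervisors observe and control their own events from $\Sigma_o$ and $\Sigma_c$, respectively. The problem stated in~\cite{note} is to achieve $K$ exactly, and sublanguages are computed if this is impossible. Problem~\ref{problem} asks directly for a nonblocking part of $K$. It constrains the joint closed loop only, not the individual ones.

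  The next example shows that supremal sublanguages do not solve Problem~\ref{problem}, even with complete observations.

  \begin{exmp}\label{ex}
    For $i=1,2$, let $K_i=\{c_ia,d_ib\}\cup\{c_i,d_i\}e_i\{a,b\}$, and let $G_i$ be a trim generator that marks $K_i\cup\{c_i,d_i\}e_iu_i$. All events are observable, only $c_i,d_i,e_i$ are controllable, $\Sigma_k=\{a,b\}$, and $G_k$ generates and marks $\{\varepsilon,a,b\}$. Both $K=K_1\parallel K_2$ and $\overline{K}$ are conditionally decomposable. The procedure of~\cite{note} returns the languages $\{c_ia,d_ib\}$, which conflict after $c_1d_2$. Nevertheless, there are solutions: either both supervisors enable only $c_i$, or both enable only $d_i$. No solution contains these two closed loops at once.
  \end{exmp}

\section{Forks and Coordination Trees}\label{sec:trees}
  An {\em architecture\/} is a family $(\Sigma_i,\Sigma_{i,o})_{i=1}^n$. An instance of Problem~\ref{problem} is an {\em instance of the architecture\/} if its event sets arise by replacing every event with finitely many (possibly zero) {\em copies}. A copy belongs to, and is observed in, the same subsystems as the original. The generators, the languages, and the sets $\Sigma_{i,c}$ are arbitrary.

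  \begin{defn}\label{def:fork}
    Two events are {\em adjacent\/} if some $\Sigma_l$ contains both. A {\em fork\/} between $i$ and $j$ is a sequence of events $e_0,\dots,e_\ell$, with $e_{t-1}$ adjacent to $e_t$ for $1\le t\le\ell$, such that $e_0\in\Sigma_{i,o}\setminus\Sigma_{j,o}$, $e_\ell\in\Sigma_{j,o}\setminus\Sigma_{i,o}$, and $e_1,\dots,e_{\ell-1}\notin\Sigma_{i,o}\cup\Sigma_{j,o}$.
  \end{defn}

  For nodes of a rooted tree, $M\preceq N$ means that $M$ is $N$ or a descendant of $N$. The root is denoted by $\top$, and the height is the number of edges on a longest branch.

  \begin{defn}\label{def:tree}
    Consider a rooted tree with leaves $1,\dots,n$ and a map $\nu$ that places every event at a node. Let $E_N=\{a\in\Sigma\mid N\preceq\nu(a)\}$. The tree is a {\em coordination tree\/} if, for every leaf $i$,
    \begin{enumerate}
      \item $\Sigma_i\subseteq E_i$, and
      \item $\Sigma_{i,o}=E_{o(i)}$ for some node $o(i)\succeq i$.
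    \end{enumerate}
  \end{defn}

  Thus, $E_N$ serves as a coordinator event set for the subsystems below $N$: two subsystems below different children of $N$ share only events of $E_N$. The projection to $E_N$ is denoted by $\pi_N$. A coordination tree of an architecture gives one for each of its instances, by placing the copies with their original.

  \begin{thm}\label{thm:tree}
    An architecture has a coordination tree if and only if it has no fork. A tree or a fork can be found in polynomial time.
  \end{thm}
  \begin{proof}
    Assume that there are both a coordination tree and a fork $e_0,\dots,e_\ell$ between $i$ and $j$. Let $N$ be the lowest common ancestor of $o(i)$ and $o(j)$. Then $E_N=\Sigma_{i,o}\cap\Sigma_{j,o}$ contains no $e_t$, and $e_0$ and $e_\ell$ are placed in the subtrees of different children of $N$. Adjacent events are placed on a common branch, so the sequence cannot leave the first subtree without meeting $E_N$. This is a contradiction.

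    Now assume that there is no fork. We build the tree from the root. A call of the construction receives a node $N$, for which $E=E_N$ is already defined, and a set $J$ of subsystems such that
    (a) no event of $\Sigma_i\setminus E$, for $i\in J$, has been placed or belongs to a subsystem outside $J$, and
    (b) every $i\in J$ either has $\Sigma_{i,o}=E_{N'}$ for some $N'\succeq N$, or is {\em pending}, which means that $E\subsetneq\Sigma_{i,o}$.
    The first call has $N=\top$, $E=\emptyset$, and $J=\{1,\dots,n\}$.

    Join $i,j\in J$ if $\Sigma_i\cap\Sigma_j\not\subseteq E$, and create a child $M$ of $N$ for every connected component $J'$. If $J'$ has no pending member, place all remaining events of its members at $M$, and attach the members to $M$ as leaves. Otherwise, let $C$ be the intersection of the sets $\Sigma_{i,o}$ of the pending members of $J'$, place $C\setminus E$ at $M$, and call the construction for $M$ and $J'$. This preserves (a) and (b). Hence, we obtain a coordination tree in polynomial time, provided that always $C\neq E$.

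    To prove this, choose pending $i,j\in J'$, possibly equal, such that $B=\Sigma_{i,o}\cap\Sigma_{j,o}$ is minimal under inclusion. Suppose that $B\not\subseteq\Sigma_{l,o}$ for a pending $l\in J'$. By minimality, $\Sigma_{l,o}\cap\Sigma_{i,o}\not\subseteq B$, so $\Sigma_l$ contains an event of $\Sigma_{i,o}\setminus\Sigma_{j,o}$. Symmetrically, it contains an event of $\Sigma_{j,o}\setminus\Sigma_{i,o}$, and the two events form a fork. Therefore, $B=C$. If $B=E$, then $\Sigma_{i,o}\setminus E$ and $\Sigma_{j,o}\setminus E$ are nonempty and disjoint. As $J'$ is connected, they are linked by a sequence of adjacent events outside $E$, and a shortest such sequence is a fork. Thus, $C\neq E$.

    Finally, forks are found by a graph search for each pair $i,j$.
  \end{proof}

\section{Synthesis of Supervisors}\label{sec:synthesis}
  In this section, we fix an instance of Problem~\ref{problem} together with a coordination tree.

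  We first express the problem in terms of states. Replace $G_i$ by its product with complete automata for $K_i$ and $A_i$, keeping $L(G_i)$ and $L_m(G_i)$. The state reached by a word $s$ then tells whether $s\in K_i$, whether $s\in A_i$, and for which events $sa\in A_i$. A {\em situation\/} is a tuple of pairs $(x_i,\gamma_i)\in X_i\times\Gamma_i$, one for every $i$. A pair {\em enables\/} an event $a$ if $f_i(x_i,a)$ is defined and $a\in\gamma_i$, and a situation enables $a$ if all its pairs do. The situation of a word $w\in L(S/G)$ consists of the pairs $(f_i(x_{i,0},w),S_i(Q_i(w)))$. It enables $a$ if and only if $wa\in L(S/G)$.

  A situation is {\em initial\/} or {\em marked\/} if all its states are. It is {\em bad\/} if it is marked and its states indicate a word $w\notin K$, or if its states indicate that $wa\in A$ for an event $a$ that it does not enable. Thus, $S$ is a solution if and only if no word of $L(S/G)$ has a bad situation, and every word of $L(S/G)$ has an extension in $L(S/G)$ with a marked situation.

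  The supervisors below a node $N$ can have infinitely many histories with the same projection to $E_N$. We summarize these histories by finite objects.

  \begin{defn}\label{def:types}
    The set $\Theta_N$ of {\em types\/} of a node $N$ and the relations $\to_a$ on $\Theta_N$, for $a\in E_N$, are defined from the leaves upwards. For a leaf $i$, let $\Theta_i=X_i\times\Gamma_i$, and let $(x,\gamma)\to_a(x',\gamma')$ if $(x,\gamma)$ enables $a$ and $x'=f_i(x,a)$.

    A type $\theta$ of an inner node $N$ assigns a nonempty set $\theta(M)\subseteq\Theta_M$ to every child $M$ so that the following holds.
    \begin{enumerate}
      \item[(T1)] If $\nu(a)=M$ and $\eta\in\theta(M)$ enables $a$, then $\eta\to_a\eta'$ for some $\eta'\in\theta(M)$.
      \item[(T2)] If $N=o(i)$, then all pairs of the leaf $i$ that are nested in $\theta$ have the same control pattern.
    \end{enumerate}
    The type $\theta$ {\em enables\/} $a\in E_N$ if every set $\theta(M)$ contains a type that enables $a$. We write $\theta\to_a\theta'$ if $\theta$ enables $a$ and, for every child $M$ and every $\eta\in\theta(M)$ that enables $a$, there is $\eta'\in\theta'(M)$ with $\eta\to_a\eta'$.
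  \end{defn}

  A {\em configuration\/} $c$ selects a type $c_N\in\Theta_N$ for every node so that $c_M\in c_N(M)$ whenever $M$ is a child of $N$. Its leaf entries form a situation, and we apply the terms for situations to $c$ as well. By induction from the leaves, if $c$ enables $a$, then $c_M$ enables $a$ for all $M\preceq\nu(a)$.

  For $W\subseteq\Theta_\top$, let $\GG(W)$ be the graph whose vertices are the configurations $c$ with $c_\top\in W$. It has an edge labeled $a$ from $c$ to $c'$ if $c_M\to_a c'_M$ for all $M\preceq\nu(a)$, and $c'_M=c_M$ for all other nodes.

  \begin{defn}\label{def:valid}
    A set $W\subseteq\Theta_\top$ is {\em valid\/} if, for every $\theta\in W$,
    \begin{enumerate}
      \item[(V1)] no configuration $c$ with $c_\top=\theta$ is bad,
      \item[(V2)] every configuration $c$ with $c_\top=\theta$ has a path in $\GG(W)$ to a marked configuration, and
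      \item[(V3)] if $\theta$ enables $a\in E_\top$, then $\theta\to_a\theta'$ for some $\theta'\in W$.
    \end{enumerate}
  \end{defn}

  For a fixed $\theta$, these conditions are monotone in $W$. Hence valid sets, unlike solutions, are closed under unions. The supremal valid set $W^*$ is computed from $W=\Theta_\top$ by deleting types that violate (V1)--(V3) until there are none.

  \begin{thm}\label{thm:synthesis}
    Consider an instance of Problem~\ref{problem} with a coordination tree. For $w\in\Sigma^*$, the following are equivalent:
    \begin{enumerate}
      \item $w\in L(S/G)$ for some solution $S$.
      \item $w$ labels a path of $\GG(W^*)$ that starts in an initial configuration.
      \item $w\in L(S/G)$ for some finite-state solution $S$.
    \end{enumerate}
    In particular, a solution exists if and only if $\GG(W^*)$ has an initial configuration. A solution as in (3) can be computed.
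  \end{thm}
  \begin{proof}
    Clearly, (3) implies (1).

    {\em (1) implies (2).} Let $S$ be a solution. For every node $N$, we define a prefix-closed language $L_N\subseteq E_N^*$ and a map $\tau_N$ on $L_N$. For a leaf $i$, let
    \begin{align*}
      L_i&=\{v\in E_i^*\mid P_i(v)\in L(S_i/G_i)\},\\
      \tau_i(v)&=(f_i(x_{i,0},v),S_i(Q_i(v))).
    \end{align*}
    For an inner node $N$, with $M$ ranging over its children, let
    \begin{align*}
      L_N&=\textstyle\bigcap_M\pi_N(L_M),\\
      \tau_N(v)(M)&=\{\tau_M(u)\mid u\in L_M,\ \pi_N(u)=v\}.
    \end{align*}
    We claim that, for $v\in L_N$ and $a\in E_N$,
    (a) $\tau_N(v)\in\Theta_N$,
    (b) $\tau_N(v)$ enables $a$ if and only if $va\in L_N$, and
    (c) if $va\in L_N$, then $\tau_N(v)\to_a\tau_N(va)$.

    For leaves, this is immediate. Let $N$ be an inner node whose children satisfy the claim. The sets $\tau_N(v)(M)$ are nonempty by the definition of $L_N$. If $\pi_N(u)=v$ and $\tau_M(u)$ enables an event $b$ with $\nu(b)=M$, then $ub\in L_M$, $\tau_M(u)\to_b\tau_M(ub)$, and $\pi_N(ub)=v$. This gives (T1). If $N=o(i)$, then every pair of the leaf $i$ nested in $\tau_N(v)$ is of the form $\tau_i(u)$ with $Q_i(u)=v$, so its pattern is $S_i(v)$. This gives (T2) and proves (a). Since $L_M$ is prefix-closed, $va\in\pi_N(L_M)$ if and only if $ua\in L_M$ for some $u$ with $\pi_N(u)=v$, that is, if and only if some member of $\tau_N(v)(M)$ enables $a$. This proves (b). If $va\in L_N$, then every such $u$ satisfies $\tau_M(u)\to_a\tau_M(ua)\in\tau_N(va)(M)$, which proves (c).

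    Let $W=\tau_\top(L_\top)$. It satisfies (V3) by (b) and (c). If $s\in L(S/G)$, then $\pi_N(s)\in L_N$ for all $N$, by induction from the leaves, and $c(s)=(\tau_N(\pi_N(s)))_N$ is a vertex of $\GG(W)$ whose situation is that of $s$. If also $sa\in L(S/G)$, then (c) gives an edge labeled $a$ from $c(s)$ to $c(sa)$.

    Conversely, every vertex $c$ of $\GG(W)$ is of the form $c(s)$. Indeed, choose $v_\top\in L_\top$ with $\tau_\top(v_\top)=c_\top$. If $v_N$ has been chosen and $M$ is a child of $N$, then $c_M\in\tau_N(v_N)(M)$ provides $v_M\in L_M$ with $\tau_M(v_M)=c_M$ and $\pi_N(v_M)=v_N$. By Lemma~\ref{lem:merge}, there is a word $s$ with $\pi_N(s)=v_N$ for all $N$. As $v_i\in L_i$ for all leaves, $s\in L(S/G)$, and $c(s)=c$.

    Since $S$ is a solution, (V1) and (V2) follow. Hence $W\subseteq W^*$, and $w$ labels a path of $\GG(W^*)$ from the initial configuration $c(\varepsilon)$.

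    {\em (2) implies (3).} Fix a path labeled $w$ from an initial configuration $c^0$. We have to resolve the nondeterminism of $\GG(W^*)$ by local decisions without losing the paths to marked configurations. Let $m\ge 1$. A {\em table\/} $\rho$ assigns a linear order $\rho(N,j)$ on $\Theta_N$ to every node $N$ and every $j\in\mathbb{Z}_m$.

    We define a generator $F_\rho$. Its states are the pairs $(c,\kappa)$, where $c$ is a vertex of $\GG(W^*)$ and $\kappa$ assigns a counter $\kappa_N\in\mathbb{Z}_m$ to every node. The initial state is $(c^0,0)$, and $(c,\kappa)$ is marked if $c$ is. An event $a$ is defined at $(c,\kappa)$ if and only if $c$ enables it. The successor $(c',\kappa')$ agrees with $(c,\kappa)$ outside the subtree of $\nu(a)$. The nodes $M\preceq\nu(a)$ are updated from the top down: $\kappa'_M=\kappa_M+1$, and $c'_M$ is the least element, in the order $\rho(M,\kappa'_M)$, of
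    \begin{equation}\label{eq:options}
      \Omega_M=\{\eta\in c'_N(M)\mid c_M\to_a\eta\}\,.
    \end{equation}
    Here $N$ is the parent of $M$, and $c'_N(M)$ stands for $W^*$ if $M=\top$. Recall that $c_M$ enables $a$. Therefore, $\Omega_M$ is nonempty: by (V3) if $M=\top$, by (T1) and $c'_N=c_N$ if $M=\nu(a)\neq\top$, and by $c_N\to_ac'_N$ otherwise. Every transition of $F_\rho$ thus follows an edge of $\GG(W^*)$, and every edge results from suitable choices in the sets $\Omega_M$.

    The generator $F_\rho$ is a closed loop. Indeed, the entries $(c_N,\kappa_N)$ with $N\succeq o(i)$ change only on events of $E_{o(i)}=\Sigma_{i,o}$. By~(\ref{eq:options}), their new values depend only on their old values and on the event. They are therefore the state of a finite automaton over $\Sigma_{i,o}$, which we complete arbitrarily. Let $S_i$ be the supervisor that runs this automaton and outputs the pattern of the leaf $i$ in $c_{o(i)}$. If $o(i)\ne i$, this pattern is unique by (T2). In any configuration, it equals the pattern of $c_i$. By induction on the length of words, $L(S/G)=L(F_\rho)$, and the situation of a word is that of the configuration it reaches in $F_\rho$. By (V1), it is not bad.

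    It remains to find $m$ and $\rho$ such that $w\in L(F_\rho)$ and every state of $F_\rho$ can reach a marked state. Choose all the orders $\rho(N,j)$ independently and uniformly at random. Let $q=\prod_N|\Theta_N|$, which bounds the number of configurations. Consider a run of at most $m$ steps from a fixed state, in which every event is selected on the basis of the preceding steps. A counter is incremented whenever it is used, so the run never consults the same order twice. Hence, given the past, each $c'_M$ is uniformly distributed in $\Omega_M$. Once $a$ is selected at $c$, any prescribed edge labeled $a$ from $c$ is thus followed with probability at least $1/q$. In particular, if $m\ge|w|$, then $w\in L(F_\rho)$ with probability at least $q^{-|w|}$.

    By (V2), we can fix, for every unmarked vertex, the first edge of a shortest path to a marked one. Let the run always select the label of this edge. Shortest paths have fewer than $q$ edges. Therefore, whatever has happened before, the next $q$ steps reach a marked state with probability at least $q^{-q}$. Let $m=qr$, and let $n'$ be the number of nodes. As $F_\rho$ has at most $qm^{n'}$ states, the probability that one of them cannot reach a marked state is at most
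    \begin{equation}\label{eq:bound}
      q\,(qr)^{n'}\,(1-q^{-q})^{r}\,.
    \end{equation}
    This tends to zero as $r\to\infty$. For $r\ge|w|$ so large that (\ref{eq:bound}) is smaller than $q^{-|w|}$, some table has both required properties. It can be found by testing the finitely many tables.
  \end{proof}

  The theorem also allows us to compare solutions. Call a solution {\em greatest\/} if its language $L(S/G)$ contains that of every solution, and {\em maximal\/} if no solution has a strictly larger language.

  \begin{cor}\label{cor:max}
    For instances with a coordination tree, the union $U$ of the languages $L(S/G)$ of all solutions is regular and computable. For these instances, it is decidable whether a greatest solution exists and whether a given finite-state solution is maximal.
  \end{cor}
  \begin{proof}
    By Theorem~\ref{thm:synthesis}, $\GG(W^*)$ is a nondeterministic automaton for $U$. Let $U\ne\emptyset$. Since $L(S/G)$ is a product of local languages, it contains $U$ if and only if it contains $\|_iP_i(U)$. Hence a greatest solution exists if and only if the instance with $A_i=P_i(U)$ is solvable. A finite-state solution $S$ is maximal if and only if the union computed for the instance with $A_i=L(S_i/G_i)$ equals $L(S/G)$.
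  \end{proof}

\section{Decidability and Complexity}\label{sec:main}
  We now show that every fork causes undecidability. A {\em domino system\/} is a finite set $D$ with relations $H,V\subseteq D\times D$. A {\em tiling\/} is a map $T:\mathbb{N}^2\to D$ such that $(T(x,y),T(x+1,y))\in H$ and $(T(x,y),T(x,y+1))\in V$ for all $x,y$. It is {\em periodic\/} if, for some $p\ge1$, $T(x,y)$ depends only on $x$ and $y$ modulo $p$.

  \begin{thm}\label{thm:undec}
    If an architecture has a fork between $i$ and $j$, then no algorithm separates its instances with a finite-state solution from its instances with no solution. This holds even if $A=\{\varepsilon\}$ and $\overline{K}$ is a product of local languages. If both $i$ and $j$ have a private event, then all controllable events can be chosen private.
  \end{thm}
  \begin{proof}
    Let $e_0,\dots,e_\ell$ be the fork, and let $(D,H,V)$ be a domino system. For $0\le t\le\ell$, take copies $a_t$, $b_t$, $\#_t$, and $d_t$ of $e_t$, where $d$ ranges over $D$. Take further copies $\hat d_0$ and $\err$ of $e_0$, and $\hat d_\ell$ of $e_\ell$. Supervisor $i$ controls the events $\hat d_0$, supervisor $j$ controls the events $\hat d_\ell$, and nothing else is controllable. If $i$ and $j$ have private events, let $\hat d_0$ and $\hat d_\ell$ be copies of those instead.

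    We use the following trim generators, each over the events that occur in its marked language.
    \begin{itemize}
      \item For $t\in\{0,\ell\}$, a {\em chooser\/} marks the words $\#_t\hat d_td_t$, for $d\in D$.
      \item For $0<t<\ell$, a {\em relay\/} marks the words of
      \[
        \{a_ta_{t+1},b_tb_{t+1}\}^*\,\#_t\#_{t+1}\,d_{t+1}d_t\,,\quad d\in D.
      \]
      \item Let $\alpha=a_0a_1$ and $\beta=b_0b_1$. A {\em test\/} is a word $\alpha^x\beta^y$, $\alpha^xa_1\beta^y$, or $\alpha^x\beta^yb_1$, where $x,y\in\mathbb{N}$. Its relation is the equality, $H$, or $V$, respectively. The {\em tester\/} marks the words $u\#_0\#_1d_0d'_1$, where $u$ is a test and $d,d'\in D$. If $(d,d')$ is not in the relation of $u$, it also marks $u\#_0\#_1d_0d'_1\,\err$.
    \end{itemize}
    Assign the choosers $0$ and $\ell$ to the subsystems $i$ and $j$, the tester to a subsystem containing $e_0$ and $e_1$, and the relay $t$ to a subsystem containing $e_t$ and $e_{t+1}$. Let $G_l$ be the product of the generators assigned to $l$, with self-loops on its other events. Let $K_l$ consist of the words of $L_m(G_l)$ without $\err$.

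    In $G$, the tester produces a test, the relays forward its second part in the original order, the choosers answer, and the relays carry the second answer back. Every word of $L(G)$ without $\err$ can be completed in this way. Hence $\overline{K}$ consists of exactly these words, and it is a product of local languages.

    By the definition of a fork, supervisor $i$ observes the copies of $e_0$ but no event with a nonzero index, and supervisor $j$ observes the copies of $e_\ell$ but no event with another index. While their choosers wait, their observations are thus of the forms $a_0^xb_0^y\#_0$ and $a_\ell^xb_\ell^y\#_\ell$. Let $C_i(x,y)$ and $C_j(x,y)$ be the sets of dominoes that they enable after these observations. The closed loop is nonblocking if and only if all these sets are nonempty. It avoids $\err$ if and only if, for all $x$ and $y$, the sets
    \begin{gather*}
      C_i(x,y)\times C_j(x,y),\qquad C_i(x,y)\times C_j(x+1,y),\\
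      C_i(x,y)\times C_j(x,y+1)
    \end{gather*}
    are contained in the equality, in $H$, and in $V$, respectively. Words with $\err$ are marked and lie outside $K$. Therefore, $S$ is a solution if and only if $C_i(x,y)=C_j(x,y)=\{T(x,y)\}$ for a tiling $T$. A periodic tiling gives finite-state supervisors, and the statement follows from Lemma~\ref{lem:domino}.
  \end{proof}

  The preceding theorems combine into our main result.

  \begin{thm}\label{thm:main}
    For an architecture, the following are equivalent:
    \begin{enumerate}
      \item It has no fork.
      \item It has a coordination tree.
      \item Problem~\ref{problem} is decidable for its instances.
      \item The existence of a finite-state solution is decidable for its instances.
      \item Each of its solvable instances has a finite-state solution.
    \end{enumerate}
  \end{thm}
  \begin{proof}
    Items (1) and (2) are equivalent by Theorem~\ref{thm:tree}, and they imply (3)--(5) by Theorem~\ref{thm:synthesis}. If there is a fork, then (3) and (4) fail by Theorem~\ref{thm:undec}. Suppose that (5) holds despite a fork. Finite-state supervisors can be enumerated and verified, so the reduction above shows that the domino systems with a tiling are recursively enumerable. By K\"onig's lemma, so are those without a tiling. This contradicts Lemma~\ref{lem:domino}.
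  \end{proof}

  Next, we show that the nesting of sets in Definition~\ref{def:types} reflects the true cost of the problem. The lower bound uses games. A {\em game with $p$ players\/} has pairwise disjoint finite alphabets $I_1,Y_1,\dots,I_p,Y_p,I_{p+1}$ and a {\em referee}. The referee is a deterministic Turing machine with a read-only input $z$, which in some of its states requests a letter from one of the alphabets. Letters of $I_j$ are supplied arbitrarily. Letters of $Y_j$ are supplied by player $j$, who sees only the earlier letters from $O_j=I_1\cup Y_1\cup\dots\cup I_j\cup Y_j$ and uses a strategy $O_j^*\to Y_j$. The players {\em win on $z$\/} if they have strategies under which the referee never rejects.

  \begin{thm}\label{thm:complexity}
    Let $h\ge1$. For fixed event sets with a coordination tree of height $h$, Problem~\ref{problem} is in $h$-EXPTIME. For some such sets it is $h$-EXPTIME-complete, even with $h+1$ subsystems, $\Sigma_{i,o}=\Sigma_i$ for all $i$, $A=\{\varepsilon\}$, and only private controllable events.
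  \end{thm}
  \begin{proof}
    For fixed event sets, the sets $\Theta_i$ of the leaves have polynomial size, and $|\Theta_N|\le\prod_M2^{|\Theta_M|}$, where $M$ ranges over the children of $N$. Hence $q=\prod_N|\Theta_N|$ is at most $\exp_h$ of a polynomial, and the same kind of bound holds for the time needed to compute the types, the relations $\to_a$, and $W^*$.

    For the lower bound, apply Lemma~\ref{lem:game} to an $h$-EXPTIME-complete language. Besides the letters of the game, take events $r_1,\dots,r_h$, $\err$, and $\hat y$ for $y\in Y_1\cup\dots\cup Y_h$. Only the events $\hat y$ are controllable. For $j\le h$, let
    \begin{align*}
      \Sigma_j&=O_j\cup\{r_1,\dots,r_j\}\cup\{\hat y\mid y\in Y_j\},\\
      \Sigma_{h+1}&=O_h\cup\{r_1,\dots,r_h\}\cup I_{h+1}\cup\{\err\}.
    \end{align*}
    Take a path of nodes $N_1=\top,N_2,\dots,N_h$, and place $I_j\cup Y_j\cup\{r_j\}$ at $N_j$. Attach the leaf $j\le h$ to $N_j$ and the leaf $h+1$ to $N_h$, and place the private events at the leaves. This is a coordination tree of height $h$.

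    For $j\le h$, let $G_j$ be a trim generator for $\{r_j\hat yy\mid y\in Y_j\}^*$, with self-loops on its other events. The generator $G_{h+1}$ simulates the referee on $z$ from one request to the next, and all its states are marked. It executes $r_j$ before it reads a letter of $Y_j$, executes $\err$ if the referee rejects, and stops if the referee neither rejects nor makes another request. As the referee uses logarithmic space, $G_{h+1}$ is computable in polynomial time. The specification consists of the marked words without $\err$.

    The closed loop is nonblocking if and only if, after every $r_j$ that occurs in it, $S_j$ enables some $\hat y$. The observation of $S_j$ at that moment and the word seen by player $j$ determine each other. Hence winning strategies give a solution, by enabling only the prescribed $\hat y$. Conversely, a solution gives winning strategies, by playing any $y$ for which $\hat y$ is enabled.
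  \end{proof}

  We close with two consequences for the usual setting, in which $\Sigma_{i,o}=\Sigma_i\cap\Sigma_o$ and $\Sigma_{i,c}=\Sigma_i\cap\Sigma_c$ for global sets $\Sigma_o$ and $\Sigma_c$. An instance whose controllable events are all private has such a set $\Sigma_c$.

  \begin{cor}\label{cor:two}
    Consider the architecture with event sets $\Sigma_{1+k}$, $\Sigma_{2+k}$, $\Sigma_k$ of Section~\ref{sec:framework}, and its instances with global sets $\Sigma_o$ and $\Sigma_c$. Problem~\ref{problem} is decidable for them if and only if
    \[
      \Sigma_k\subseteq\Sigma_o \quad\text{or}\quad \Sigma_1\cap\Sigma_o\subseteq\Sigma_k \quad\text{or}\quad \Sigma_2\cap\Sigma_o\subseteq\Sigma_k\,.
    \]
    Otherwise, it is undecidable even for conditionally decomposable $K$ and $\overline{K}$. For fixed event sets, it is in $2$-EXPTIME if $\Sigma_k\subseteq\Sigma_o$, and in EXPTIME if all events are observable. In both cases, it is complete for the class for some event sets.
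  \end{cor}
  \begin{proof}
    The observable events of the coordinator are seen by both other supervisors, so a fork can occur only between these two. It leads from $(\Sigma_1\cap\Sigma_o)\setminus\Sigma_k$ to $(\Sigma_2\cap\Sigma_o)\setminus\Sigma_k$, and it has to pass through $\Sigma_k\setminus\Sigma_o$. Conversely, one event from each of these three sets gives a fork with private ends. Theorems~\ref{thm:undec} and~\ref{thm:main} now apply. In the undecidable instances, $G_k$ is trivial and both generators contain all coordinator events.

    If $\Sigma_k\subseteq\Sigma_o$, place $\Sigma_k$ at the root and attach the leaf $k$ to it. Place the private observable events of subsystem $i$ at a child of the root, and its unobservable events at a leaf below that child. This tree has height two, and the last level is not needed if all events are observable. For hardness, use the instances of Theorem~\ref{thm:complexity} with $\Sigma_k=O_1\cup\{r_1\}$ and a trivial $G_k$. For $h=1$, they have two subsystems. For $h=2$, replace $G_2$ and $G_3$ by their product and make $I_3\cup\{\err\}$ unobservable.
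  \end{proof}

  \begin{cor}\label{cor:multi}
    Consider an architecture with a global set $\Sigma_o$ in which every subsystem has an observable private event, and let $J(a)=\{i\mid a\in\Sigma_i\}$. Problem~\ref{problem} is decidable for its instances with a global set $\Sigma_c$ if and only if all shared events are observable and any two of the sets $J(a)$ are nested or disjoint.
  \end{cor}
  \begin{proof}
    An unobservable event of $\Sigma_i\cap\Sigma_j$, for $i\ne j$, forms a fork with observable private events of $i$ and $j$. If $a$ and $b$ are observable and $J(a)$ and $J(b)$ are neither nested nor disjoint, then $a,b$ is a fork between any $i\in J(a)\setminus J(b)$ and $j\in J(b)\setminus J(a)$. In both cases, Theorem~\ref{thm:undec} applies. Otherwise, the sets $J(a)$, the singletons, and $\{1,\dots,n\}$ form a tree under inclusion. Place each observable $a$ at $J(a)$, and the unobservable events of $\Sigma_i$ at a new leaf $i$ below $\{i\}$. This is a coordination tree, and Theorem~\ref{thm:synthesis} applies.
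  \end{proof}

  Nested groups of subsystems, each with its own coordinator events, are the structure behind multilevel coordination control~\cite{multilevel}. Under the assumptions of Corollary~\ref{cor:multi}, this structure is therefore necessary for a complete synthesis algorithm to exist.

\section{Auxiliary Results}
  We collect here the three lemmas used above.

  \begin{lem}\label{lem:merge}
    Consider a coordination tree and words $v_N\in E_N^*$ such that $\pi_N(v_M)=v_N$ whenever $M$ is a child of $N$. Then there is $s\in\Sigma^*$ with $\pi_N(s)=v_N$ for all nodes $N$.
  \end{lem}
  \begin{proof}
    Start with $s=v_\top$ and process the other nodes, parents before children. Let $M$ be the next node and $N$ its parent. The word $v_M$ arises from $v_N=\pi_N(s)$ by inserting events placed at $M$. Insert them into $s$ at the same positions relative to the events of $E_N$. Then $\pi_M(s)=v_M$. The inserted events do not belong to $E_{N'}$ for any node $N'$ processed earlier, so the earlier projections are unchanged.
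  \end{proof}

  \begin{lem}[\cite{GK72}, see also~\cite{BGG}]\label{lem:domino}
    No decidable set of domino systems contains every system with a periodic tiling and no system without a tiling.
    \qed
  \end{lem}

  The last lemma is a variant of the lower bound of Peterson and Reif~\cite{PR79}. We include a proof for our form of games.

  \begin{lem}\label{lem:game}
    For every $h\ge1$ and every language $Z$ in $h$-EXPTIME, there is a game with $h$ players and a logarithmic-space referee such that the players win on $z$ if and only if $z\in Z$.
  \end{lem}
  \begin{proof}
    By~\cite{CKS}, $Z$ is accepted by an alternating Turing machine that uses space $\exp_{h-1}$ of a polynomial, and we may assume that all its computations halt. Read its universal choices as letters of $I_1$ and its existential choices as letters of $Y_1$. This gives a game for $Z$ with one player, who sees all letters.

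    We describe a step that reduces the space. Consider a game with $p$ players whose referee $R$ uses space $s=\exp_j(g(|z|))>|z|$, for $j\ge0$ and a polynomial $g$. We may assume that $R$ has a single tape and that its instantaneous descriptions are words of length $s$. Each symbol of a description is then determined by three neighboring symbols of the previous description and by the letter received in between, if any.

    Add a player $p+1$, who sees all old letters, and a set $I_{p+2}$ of two new bits, which nobody sees. The new referee $R'$ asks the new player for the successive descriptions of $R$, symbol by symbol, counting the positions. It compares the first description with the initial one on $z$. If a description requests a letter, rejects, or stops, then $R'$ does the same. After each symbol, $R'$ requests a bit. At the first bit $1$, it stores the current position and the three symbols around it, and it rejects if the next description has a wrong symbol at that position. This takes space $O(\log s)$.

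    Suppose that, under some strategies, the new player writes a wrong symbol in some play, and consider the first such symbol. If it belongs to the first description, $R'$ rejects. Otherwise, change the bits so that they point at its position in the previous description. Nobody sees the bits, so the strategies produce the same symbol, and $R'$ rejects. Hence winning strategies write only true descriptions. The new player can do so, because it sees all letters received by $R$, and then $R'$ rejects exactly when $R$ does. The observations of the old players have not changed. Thus, both games are won on the same inputs.

    In the first application of the step, no new player is needed: player~1 sees all letters and can write the descriptions too, while $R'$ rejects letters of the wrong kind. Each application removes one exponential from the space bound. After $h$ applications, there are $h$ players and the space is logarithmic.
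  \end{proof}

\section{Conclusion}\label{conclusion}
  For specifications that are products of local regular languages, we have characterized the architectures in which the existence of safe and nonblocking local supervisors is decidable, and we have given a complete synthesis algorithm for all of them. For two subsystems, decidability can always be obtained by adding the observable events of one subsystem to the coordinator events. We do not claim that this extension establishes the relative observability assumption of~\cite{note}; it allows us to solve Problem~\ref{problem} without that assumption. Our supervisors operate locally, but their computation is not distributed. Two questions seem worth further study. The bound~(\ref{eq:bound}) gives supervisors that may be exponentially larger than the graph $\GG(W^*)$, and we do not know whether this is necessary. It would also be useful to find a cheapest set of sensors and communicated events that removes all forks of a given architecture.

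\end{document}
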